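# Networks of Pairwise Choice Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pairwise Choice Markov Chain (PCMC) model of Ragain and Ugander turns a matrix of pairwise rates into choice probabilities on sets. It gives up regularity, stochastic transitivity and Luce's axiom, but keeps two invariances, *uniform expansion* and *contractibility*. We prove a converse that identifies all the models sharing these invariances. A *PCMC network* is a finite collection of chains that may copy one another's current alternative, at rates affine in the pairwise rates. We show that a rule extending pairwise rates to sets is neutral, continuous, contractible and invariant under uniform expansion if and only if it is a limit of PCMC networks. The proof rests on an exact representation theorem: over any finite set of rate values, a rule is contractible if and only if it is a mixture of knockout brackets. We also show that PCMC networks approximate every system of choice probabilities on a finite universe, whether or not it is a random utility model.

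## 1 Introduction

An axiom of choice is well understood once we know which procedures it permits. Luce's choice axiom permits the Multinomial Logit (MNL) model and essentially nothing else [16]. The Block–Marschak inequalities permit exactly the random utility models (RUMs), by a theorem of Falmagne [6]. McFadden and Train [17] showed that one parametric family, mixed MNL, approximates every RUM. A modeler who accepts random utility therefore loses no generality by working with mixtures of logits.

Much less is known outside random utility. Ragain and Ugander [19] proposed the PCMC model, in which each ordered pair of alternatives has a rate $q_{xy}$ and the choice from a set $S$ follows the stationary distribution of the resulting chain on $S$. The model can violate regularity, so it need not be a RUM. Its axiomatic support comes from two other properties. The first is Yellott's *uniform expansion* [22], which says that offering $k$ copies of everything changes nothing. The second is *contractibility*, which Ragain and Ugander introduced in response to an example of Debreu [4]. It says that if the members of a group look alike to everything outside the group, then the share of the group does not depend on how its members compare with each other.

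These results go in one direction only. They do not say which other models have the two properties, or whether the properties have any necessary connection to Markov chains. Neither axiom mentions a process, and a rule satisfying them may depend on the whole matrix in a complicated way.

**The present work.** We show that the two axioms characterize choice by interacting pairwise Markov chains. A PCMC network has finitely many *slots*, each holding one alternative. A slot holding $x$ switches to an alternative $y$, found either on the menu or in another slot, at a rate of the form $aq_{xy}+bq_{yx}+d$. The choice is the content of a designated slot at stationarity. The PCMC model is a network with one slot. We prove three results.

1. A rule is neutral, continuous, contractible and invariant under uniform expansion if and only if it is a limit of PCMC networks (Theorem 1). Networks thus play the role for these axioms that mixed MNL plays for random utility.
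2. Contractibility alone has an exact representation. On a fixed menu, with rates from any finite set, a rule is contractible if and only if it draws a knockout bracket at random, without looking at the rates, and returns the winner (Theorem 2). In the absence of ties, the decision maker never needs to remember more than three alternatives (Proposition 8).
3. Every system of choice probabilities on a finite universe is a limit of PCMC networks (Theorem 3).

Earlier extensions of the PCMC model keep a single chain on the alternatives. Lhéritier's PCMC-Net [14] computes the rates with a neural network and approximates every PCMC model. Valkanova [21] characterizes Markovian choice with menu-dependent transition probabilities, and Koriyama and Liang [12] use a related chain for preference alignment. Decision forests [3] represent every choice system on a fixed universe, but are not built to satisfy either axiom.

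The closest precedents for Theorem 2 concern voting trees on tournaments. Moulin [18] observed that these trees satisfy a deterministic form of contractibility, which is related to composition consistency [2, 13]. Srivastava and Trick [20] determined what a tree can do on two tournaments. Horan proved that a condition on pairs of tournaments is necessary and sufficient in general [9], and gave sufficient conditions building on Moulin's [10]. Fischer, Procaccia and Samorodnitsky [7] analyzed a random tree through the stationary distribution of a Markov chain.

Those characterizations treat deterministic rules, with no ties and one fixed kind of match. We allow a match to apply any test to the two rates of a pair, and we treat stochastic rules and ties. Ties matter because copies are tied. With ties, it is no longer enough to check two matrices at a time (Section 4.2).

## 2 The network model

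A *rate matrix* $Q$ on a finite set $S$ consists of numbers $q_{xy}\ge0$, for $x\ne y$, with $q_{xy}+q_{yx}\ge1$. This is the normalization of [19]. A *weighted menu* is a pair $(Q,w)$, where $w$ is a strictly positive probability vector on $S$. Ordinary menus have uniform $w$.

Let $K_N$ be the set of weighted menus with $|S|\le N$, all rates at most $N$, and all weights at least $1/N$. Up to relabeling, $K_N$ is compact. Distances between distributions are in total variation.

**Definition 1 (PCMC network).** A *link* is a function $\ell(x,y)=aq_{xy}+bq_{yx}+d$ with constants $a,b,d\ge0$. A *network* consists of a finite set $V$ of slots, an output slot, a link $\ell_{vu}$ for each ordered pair of distinct slots, and a *menu link* $\ell_v$ for each slot. The coefficients of a menu link are not all zero.

On a weighted menu $(Q,w)$, the network is the continuous time Markov chain on configurations $z\in S^V$ in which a slot $v$ holding $x$ switches to $y\neq x$ at rate
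$$
w_y\,\ell_v(x,y)+\sum_{u:\,z_u=y}\ell_{vu}(x,y).
$$
Its choice distribution $\pi_{Q,w}$ is the stationary law of the output slot.

The coefficients do not depend on $S$, $Q$ or $w$, so one network makes predictions on all menus. A single slot with $\ell_v(x,y)=q_{xy}$ gives the PCMC model on ordinary menus. Constant links give a noisy voter model [15].

**Proposition 1.** *Every network has a unique stationary distribution, which is continuous in $(Q,w)$.*

*Proof.* We have $\ell_v(x,y)+\ell_v(y,x)>0$ for all $x\ne y$. Hence the menu link alone defines a chain on $S$ with a single closed class, and some alternative $z^*_v$ can be reached from every other. The configuration $z^*$ can then be reached from every configuration, which gives uniqueness. Along any convergent sequence of weighted menus, a limit point of the stationary distributions solves the limiting balance equations. Uniqueness therefore gives continuity. ∎

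### 2.1 Brackets from networks

For $x\ne y$, call $c(x,y)=(q_{xy},q_{yx})$ the *comparison* of $x$ with $y$. The *reverse* of $\alpha=(s,t)$ is $\bar\alpha=(t,s)$, and $\alpha$ is a *tie* if $\alpha=\bar\alpha$.

**Definition 2 (Bracket).** For a set $\Phi$ of comparisons, the *match* between an incumbent $x$ and a challenger $y$ is
$$
[x,y]_\Phi=\begin{cases}y&\text{if }x\ne y\text{ and }c(x,y)\in\Phi,\\ x&\text{otherwise.}\end{cases}
$$
A *bracket* on $k$ entrants is a finite expression built from the entrants by matches. An entrant may appear any number of times, and each match has its own test $\Phi$.

The two roles can be exchanged:
$$
[x,y]_\Phi=[y,x]_{\Phi'},\qquad \Phi'=\{\alpha:\bar\alpha\notin\Phi\}. \tag{1}
$$
In a *threshold match* the challenger wins when $\rho(x,y)>\theta$. Here $\theta>0$ is a constant, and $\rho(x,y)$ is either $q_{xy}$ or $q_{yx}$. The *sampled winner* of a bracket on $(Q,w)$ is its winner when the entrants are drawn independently from $w$.

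We will simulate brackets by adding slots that move much faster than the slots they copy.

**Proposition 2.** *Take a network with stationary distribution $\mu$, and add new slots that no old slot copies. Give the new slots menu link $1$, and multiply their other links by $\tau$. Suppose that for every $Q$, when the old slots are frozen at any $z$, these other links alone give the new slots a unique stationary distribution $\kappa(\cdot\mid z)$. Then as $\tau\to\infty$ the joint stationary distribution converges to $\mu(z)\kappa(\cdot\mid z)$, uniformly on $K_N$.*

*Proof.* The old slots evolve autonomously, so their marginal is $\mu$ for every $\tau$. The generator is $G_0+\tau G_1$, where $G_1$ describes the frozen dynamics. Consider a sequence along which $\tau\to\infty$, the weighted menus converge in $K_N$, and the stationary distributions converge to some $\nu$. Dividing the balance equations by $\tau$ gives $\nu G_1=0$, so $\nu=\mu\kappa$. Both $\mu$ and $\kappa$ are continuous in the weighted menu, by uniqueness. Compactness now gives uniform convergence. ∎

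**Proposition 3.** *Fix $N$ and $\varepsilon,\eta>0$.*

*(a) For every bracket of threshold matches, some network is within $\varepsilon$ of the law of the sampled winner at each $(Q,w)\in K_N$ whose rates are all at distance at least $\eta$ from the thresholds.*

*(b) For every finite mixture of networks, some single network is within $\varepsilon$ of the mixture on $K_N$.*

*Proof.* (a) Start with $k$ slots that have menu link $1$ and no other links. At stationarity they hold independent draws from $w$. We add the matches one at a time, from the entrants upward.

Suppose the arguments of a match are held in existing slots, which we call positions $0$ and $2L$. Add new positions $1,\dots,2L-1$. Position $j$ copies position $j-1$ through the constant link $\theta$, and copies position $j+1$ through the link $\rho$.

Freeze position $0$ at $x$ and position $2L$ at $y$. The state in which all new positions hold $x$ can be reached from every state, so the frozen chain has a unique stationary distribution. If $x=y$, that state is absorbing. Otherwise the states reachable from it have the form $x\cdots x\,y\cdots y$. The number of new positions holding $y$ is a birth and death chain on $\{0,\dots,2L-1\}$, with birth rate $\rho=\rho(x,y)$ and death rate $\theta$. Its stationary weights are proportional to $(\rho/\theta)^i$. Position $L$ therefore holds $y$ with probability
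$$
\frac{\rho^L}{\rho^L+\theta^L},
$$
and otherwise holds $x$. As $L\to\infty$ this probability tends to $\mathbf 1\{\rho>\theta\}$, uniformly over $|\rho-\theta|\ge\eta$.

Let $g$ be the number of matches. By Proposition 2 we can choose $L$, and then $\tau$, so that position $L$ differs from the result of the match between its two argument slots with probability at most $\varepsilon/g$. Later additions leave the joint law of earlier slots unchanged. A union bound finishes the proof.

(b) Run the networks side by side. Add an output slot that copies their outputs through constant links equal to the mixture weights $p_i$. When these outputs are frozen at $z_i$, the new slot has stationary law $\sum_i p_i\delta_{z_i}$. Apply Proposition 2. ∎

## 3 Properties

A *rule* assigns to each rate matrix $Q$, on each finite set $S$, a distribution $\pi_Q$ on $S$. It is *neutral* if relabeling the alternatives relabels the distribution in the same way.

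### 3.1 Uniform expansion

To *expand* $Q$ with multiplicities $n_x\ge1$, replace each $x$ by $n_x$ copies. Copies of different alternatives inherit their rates from $Q$, and two copies of the same alternative have the comparison $(1,1)$.

**Definition 3 (Uniform expansion).** A rule satisfies *uniform expansion* if, whenever all multiplicities are equal, the copies of $x$ have total probability $\pi_Q(x)$.

For a neutral rule with this property, the total probability of the copies of $x$ depends on the multiplicities only through the proportions $w_y=n_y/\sum_z n_z$. Indeed, two multiplicity vectors with the same proportions have a common multiple. We denote this total by $\pi_{Q,w}(x)$. The rule is *continuous* if, for each $S$, the map $(Q,w)\mapsto\pi_{Q,w}$ extends continuously to all weighted menus on $S$.

### 3.2 Contractibility

**Definition 4 (Contractibility [19]).** A partition $A_1,\dots,A_r$ of $S$ is *contractible* for $Q$, with *quotient* $\Lambda$, if $q_{xy}=\lambda_{ij}$ whenever $x\in A_i$, $y\in A_j$ and $i\ne j$. A rule is *contractible* if $\pi_Q(A_i)=\pi_{Q'}(A_i)$ for all $i$ whenever the partition is contractible for both $Q$ and $Q'$ with the same quotient.

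For a contractible rule, the choice of $(1,1)$ in the definition of an expansion is immaterial. We call a rule *admissible* if it is neutral, satisfies uniform expansion, and is continuous and contractible.

**Proposition 4.** *Every network defines an admissible rule.*

*Proof.* Take a contractible partition with quotient $\Lambda$, and record only the block in which each slot lies. A slot $v$ in block $i$ moves to a block $j\ne i$ at rate
$$
w(A_j)\,\ell_v(i,j)+\sum_{u:\,z_u\in A_j}\ell_{vu}(i,j),
$$
where the links are evaluated on $\Lambda$. The chain is therefore lumpable [11], and the lumped chain is the same network run on the quotient. Thus
$$
\pi_{Q,w}(A_i)=\pi_{\Lambda,\,(w(A_1),\dots,w(A_r))}(i). \tag{2}
$$
This gives contractibility and uniform expansion. It also shows that our two meanings of $\pi_{Q,w}$ agree, so continuity follows from Proposition 1. Neutrality is immediate. ∎

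Our main result is the converse.

**Theorem 1.** *A rule is admissible if and only if there is a sequence of PCMC networks whose choice distributions converge uniformly on every $K_N$, with a limit that agrees with the rule on ordinary menus.*

The theorem covers rules defined without any stochastic process. For example, start at $w$ and run the replicator equation $\dot p_x=p_x\sum_y p_y(q_{yx}-q_{xy})$ for one unit of time. Terms within a block cancel, so (2) holds and the rule is a limit of networks.

It also excludes natural rules. Consider the logit rule whose utilities are the average margins $|S|^{-1}\sum_y(q_{yx}-q_{xy})$. It is neutral and continuous, and it satisfies uniform expansion. Now take $S=\{1,2,3\}$ with $c(1,3)=c(2,3)=(1,1)$. Alternative $3$ has probability $1/(1+2\cosh t)$, where $t=(q_{21}-q_{12})/3$, so the rule is not contractible.

## 4 Representation by brackets

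Throughout this section $S=\{1,\dots,k\}$. An *alphabet* $\Gamma$ is a nonempty finite set of comparisons that is closed under reversal. Let $\mathcal Q(S,\Gamma)$ be the finite set of rate matrices with all comparisons in $\Gamma$. The entrants of a bracket $\beta$ are now the alternatives themselves, and $\beta(Q)$ denotes its winner. We assume neither neutrality nor uniform expansion.

**Theorem 2.** *A rule on $\mathcal Q(S,\Gamma)$ is contractible if and only if there is a finitely supported random bracket $\beta$ such that*
$$
\pi_Q(x)=\Pr(\beta(Q)=x)\qquad\text{for all }Q\in\mathcal Q(S,\Gamma),\ x\in S.
$$

One direction is an induction on the bracket. Given a contractible partition, the block containing the winner of a match is determined by the quotient and by the blocks containing the two contestants. For the other direction, we write the rule as a mixture of deterministic contractible rules (Proposition 6), and show that each of these is a bracket (Proposition 7).

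### 4.1 Reduction to deterministic rules

A *module* of $Q$ is a nonempty set $D$ with $c(x,z)=c(y,z)$ for all $x,y\in D$ and $z\notin D$. A *$D$-modification* of $Q$ is a matrix that differs from $Q$ only on pairs inside the module $D$. A rule is contractible if and only if
$$
\pi_Q(x)=\pi_{Q'}(x)\quad\text{whenever $Q'$ is a $D$-modification of $Q$ and }x\notin D. \tag{3}
$$
For necessity, use the partition into $D$ and singletons. For sufficiency, modify one block at a time. By (3), a set that contains $D$ or is disjoint from $D$ has the same probability under $Q$ and $Q'$.

Two sets *overlap* if they intersect and neither contains the other. A module is *strong* if it overlaps no module. We use the modular decomposition theorem, due to Gallai for graphs [8]; see [5] for the version with labeled pairs.

> The union of two intersecting modules is a module, and so is the difference of two overlapping modules. The strong modules form a tree under inclusion, with root $S$ and singleton leaves. The children $C_1,\dots,C_r$ of an internal node $M$ form a contractible partition of $M$, and $M$ has exactly one of three types.
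>
> - *Prime:* $r\ge3$, and every module properly contained in $M$ lies inside a child.
> - *Linear:* the children can be ordered so that $c(C_i,C_j)=\alpha$ for all $i<j$, where $\alpha$ is not a tie.
> - *Complete:* $c(C_i,C_j)=\alpha$ for all $i\ne j$, where $\alpha$ is a tie.

We call $\alpha$ the *label* of a linear or complete node. At a linear node we make the order and the label unique by requiring $\alpha=(s,t)$ with $s<t$. A module inside $M$ either lies inside a child or is a union of children. At a linear node these children must be consecutive.

**Proposition 5.** *Let $Q'$ be a $D$-modification of $Q$, and let $x\notin D$. The strong modules containing $x$ are the same for $Q$ and $Q'$. Let $M$ be an internal node among them, and let $C$ be its child containing $x$. Then $M$ has the same type and label under both matrices. If $M$ is prime, it has the same children and quotient. If $M$ is linear, the union of the children preceding $C$ is the same.*

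*Proof.* A set that contains $D$ or is disjoint from $D$ is a module of $Q$ if and only if it is a module of $Q'$.

Let $M\ni x$ be strong for $Q$. It does not overlap $D$ and is not contained in $D$, so it contains $D$ or is disjoint from it. Hence $M$ is a module of $Q'$. Suppose a module $E$ of $Q'$ overlaps $M$. Then $E$ is not a module of $Q$, so it meets $D$ without containing it, and $E\cup D$ is a module of both matrices.

If $M\cap D=\emptyset$, then $E\cup D$ overlaps $M$, a contradiction. If $D\subset M$, then $E\cup D$ must contain $M$, because $M$ is strong. So $x\in E\setminus D$, the sets $E$ and $D$ overlap, and $E\setminus D$ is a module of both matrices. It contains $x$, misses $D$, and has a point outside $M$. It therefore overlaps $M$, again a contradiction. The first assertion follows by symmetry.

Suppose $M$ is linear or complete for $Q$, with label $\alpha$. In the linear case let $A$ and $A'$ be the unions of the children before and after $C$. In the complete case let $A=M\setminus C$ and $A'=\emptyset$. All comparisons from $A$ to $C$, from $C$ to $A'$, and from $A$ to $A'$ equal $\alpha$.

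The module $D$ is disjoint from $M$ or lies inside one of $A,C,A'$. These comparisons therefore persist in $Q'$. In particular $M$ is a union of two disjoint modules of $Q'$, so it is not prime. Its type, its label and, in the linear case, the set $A$ can be read from the comparisons between $M\setminus C$ and $C$, which are unchanged.

By symmetry, if $M$ is prime for one matrix then it is prime for both. Then $D$ is disjoint from $M$ or lies inside a child. So each child under either matrix is a module of the other matrix, and lies inside one of its children. The children therefore agree, and so do the quotients. ∎

**Proposition 6.** *Every contractible rule on $\mathcal Q(S,\Gamma)$ is a mixture of deterministic contractible rules.*

*Proof.* Fix $Q$ and an internal node $M$ with $\pi_Q(M)>0$. We divide $[0,1)$ into sets $J_Q(M,C)$, one for each child $C$, of length $\pi_Q(C)/\pi_Q(M)$. All intervals below are half-open, so those of length zero are empty.

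- If $M$ is prime, use consecutive intervals, ordering the children by their least elements.
- If $M$ is linear, use consecutive intervals in the order of the children.
- If $M$ is complete with label $\alpha$, let $Q^M$ be the matrix obtained by setting every comparison inside $M$ to $\alpha$. Give the elements $y\in M$, in increasing order, consecutive intervals of lengths $\pi_{Q^M}(y)/\pi_Q(M)$. Let $J_Q(M,C)$ be the union of the intervals of the elements of $C$. Its length is correct because contractibility gives $\pi_{Q^M}(C)=\pi_Q(C)$.

Draw independent uniform variables $\xi_M\in[0,1)$, one for each subset $M\subseteq S$. Define $f_\xi(Q)$ by descending the tree of $Q$ from the root, moving from $M$ to the child $C$ with $\xi_M\in J_Q(M,C)$. The probabilities along a path telescope, so $\Pr(f_\xi(Q)=x)=\pi_Q(x)$.

We check (3) for each fixed $\xi$. Let $Q'$ be a $D$-modification of $Q$, and suppose $f_\xi(Q)=x\notin D$. By Proposition 5, the path to $x$ is the same in both trees. We claim that $J_Q(M,C)=J_{Q'}(M,C)$ at each step of this path.

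At a prime or linear node, the interval is determined by the probabilities of $M$, of $C$, and of the union of the preceding children. These three sets are the same for both matrices. Each contains $D$ or is disjoint from it, so their probabilities agree.

At a complete node there are two cases. If $D\subset M$, then $Q^M=Q'^M$. If $D\cap M=\emptyset$, then $Q'^M$ is a $D$-modification of $Q^M$, and (3) applies to every $y\in M$.

This proves the claim, and so $f_\xi(Q')=x$. By symmetry, $f_\xi$ satisfies (3). ∎

### 4.2 Deterministic rules are brackets

**Proposition 7.** *Every deterministic contractible rule $f$ on $\mathcal Q(S,\Gamma)$ is computed by a bracket.*

We study a minimal counterexample, in the manner of the critical relations of clone theory [23].

*Proof.* Suppose not. Take a smallest family $Q_1,\dots,Q_m$ on which no bracket agrees with $f$. A single entrant is a bracket, so $m\ge2$. Write $c_i$ for the comparisons of $Q_i$, and let
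$$
T=\{(\beta(Q_1),\dots,\beta(Q_m)):\beta\text{ a bracket}\}\subseteq S^m.
$$
The set $T$ contains the constant tuples, which we identify with alternatives. It is closed under matches applied coordinatewise.

For a tuple $x\notin T$, a *witness at $i$* is an element of $T$ that differs from $x$ only in coordinate $i$. Call $x$ *critical* if $x\notin T$ and $x$ has a witness at every $i$. By minimality, $(f(Q_1),\dots,f(Q_m))$ is critical. For any critical $x$, choose witnesses $t^1,\dots,t^m$ and put
$$
y_i=t^i_i,\qquad \alpha_i=c_i(x_i,y_i).
$$

*Step 1: $\alpha_j=\bar\alpha_i$ whenever $i\ne j$.*

In a match between $t^i$ and $t^j$, coordinate $i$ has the comparison $\bar\alpha_i$ and coordinate $j$ has the comparison $\alpha_j$. If these differed, we would have $[t^i,t^j]_{\{\bar\alpha_i\}}=x$, which is not in $T$.

It follows that $\alpha_i$ does not depend on the witness chosen at $i$. It also follows that, if $m\ge3$, all the $\alpha_i$ equal a single tie $\alpha$.

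*Step 2: a common contractible partition.*

Form a graph on $S$ by joining two alternatives if they occur in the same tuple of $T$. Let $s\in T$, and let $z$ lie outside the component containing the entries of $s$. Then $c_i(s_i,z)=c_j(s_j,z)$ for all $i,j$. Otherwise a suitable match between $s$ and $z$ would contain both $z$ and $s_j$.

Applied to constant tuples, this shows that the $Q_i$ agree on pairs in different components. Applied along the edges of the graph, it then shows that each component is a module. The components thus form a contractible partition for every $Q_i$, with a common quotient.

*Step 3: if $x$ is critical and $v\notin\{x_i,y_i\}$ lies in the component of $x_i$, then $c_i(x_i,v)=\alpha_i$ or $c_i(v,y_i)=\alpha_i$.*

Define
$$
O_i=\{v\notin\{x_i,y_i\}:\ c_i(x_i,v)\ne\alpha_i\text{ and }c_i(v,y_i)\ne\alpha_i\}.
$$
Let $s\in T$ have $s_i\in O_i$, and let $j\ne i$. We show that $s_j\in O_j$. Put $\Phi=\Gamma\setminus\{\alpha_j\}=\Gamma\setminus\{\bar\alpha_i\}$ and
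$$
u=\big[[t^i,s]_\Phi,\ t^j\big]_\Phi\in T.
$$
In coordinate $i$, the incumbent $y_i$ is replaced by $s_i$, which is then replaced by $x_i$.

If there is a coordinate $l\notin\{i,j\}$, then $m\ge3$ and $\Phi$ is closed under reversal. In that coordinate, either $x_l$ survives the first match, or it loses to $s_l$ and then wins the return match. In both cases $u_l=x_l$.

So $u$ is a witness at $j$. In particular $u_j\ne x_j$, and $c_j(x_j,u_j)=\alpha_j$ by Step 1.

Now look at coordinate $j$. If the first match returned $x_j$, so would the second, because $c_j(x_j,y_j)=\alpha_j\notin\Phi$. Hence $s_j\ne x_j$ and $c_j(x_j,s_j)\ne\alpha_j$. This implies that $s_j$ differs from both $y_j$ and $u_j$. So $s_j$ lost the second match, which means $c_j(s_j,y_j)\ne\alpha_j$. Thus $s_j\in O_j$.

Taking $s$ constant shows that all the $O_i$ equal one set $O$. Taking $s$ arbitrary then shows that $O$ is a union of components. Since $x_i\notin O$, the component of $x_i$ is disjoint from $O$, as required.

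*Step 4: let $x$ be critical, and let $v\ne x_i$ lie in the component of $x_i$ with $c_i(x_i,v)\ne\alpha_i$. Replacing $x_i$ by $v$ gives a critical tuple $x'$ with the same $\alpha_1,\dots,\alpha_m$.*

We have $x'\notin T$, since otherwise $x'$ would be a witness for $x$ at $i$ with a comparison other than $\alpha_i$. Also $v\ne y_i$, so Step 3 gives $c_i(v,y_i)=\alpha_i$. Thus $t^i$ is a witness for $x'$ at $i$, with comparison $\alpha_i$.

For $j\ne i$, put $\Psi=\Gamma\setminus\{\alpha_i\}$ and consider
$$
\big[[t^j,v]_\Psi,\ t^i\big]_\Psi\in T.
$$
In coordinate $i$, the challenger $v$ replaces $x_i$ and then survives against $y_i$. Each coordinate $l\notin\{i,j\}$ ends at $x_l$, as in Step 3. This tuple is therefore a witness for $x'$ at $j$. So $x'$ is critical, and Step 1 determines its remaining comparisons from $\alpha_i$.

*Step 5: the contradiction.*

Take $x_i=f(Q_i)$. By Step 2 and the contractibility of $f$, all the $x_i$ lie in one component $B$. Let $X_i$ be the set of alternatives reachable from $x_i$ by zero or more steps $v\to v'$ inside $B$ with $c_i(v,v')\ne\alpha_i$. By Step 4, every tuple in $X_1\times\dots\times X_m$ is critical. Constant tuples are not critical, so
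$$
X_1\cap\dots\cap X_m=\emptyset. \tag{4}
$$
By the definition of $X_i$, every comparison of $Q_i$ from $X_i$ to $B\setminus X_i$ equals $\alpha_i$.

Define $Q_0\in\mathcal Q(S,\Gamma)$ to agree with $Q_1$ on all pairs not inside $B$. If $m\ge3$, set every comparison inside $B$ to the tie $\alpha$. If $m=2$, order $B$ with $X_1$ first and $X_2$ last, and set the comparison from each element to each later one to $\alpha_1$.

In both cases every comparison of $Q_0$ from $X_i$ to $B\setminus X_i$ equals $\alpha_i$. Take the partition into components and split $B$ into $X_i$ and $B\setminus X_i$, omitting an empty part. The result is contractible for both $Q_i$ and $Q_0$, with the same quotient. Since $f(Q_i)\in X_i$, we get $f(Q_0)\in X_i$ for every $i$. This contradicts (4). ∎

There are finitely many deterministic rules on $\mathcal Q(S,\Gamma)$, so Propositions 6 and 7 prove Theorem 2.

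Critical tuples with $m\ge3$ do occur. Take $S=\{1,2,3\}$ and two distinct ties $\alpha,\gamma$. Let $Q_i$ have the comparison $\gamma$ on the pair $S\setminus\{i\}$ and $\alpha$ on the other pairs. Ask for the winners $2,3,1$ on $Q_1,Q_2,Q_3$. The match $[3,2]_{\{\gamma\}}$ meets the first two requirements, and by symmetry any two can be met. But a bracket that selects $i$ when all comparisons are $\alpha$ also selects $i$ on $Q_i$, so no bracket meets all three.

### 4.3 Bounded memory

A *register* holds one alternative. A *program* is a fixed list of instructions. Each instruction either loads a named alternative into a register, or replaces the content of a register by the winner of its match against a named alternative or another register.

**Proposition 8.** *If $\Gamma$ contains no ties, every contractible rule on $\mathcal Q(S,\Gamma)$ is a mixture of programs with three registers.*

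*Proof.* By Proposition 6 it suffices to treat a deterministic contractible rule $f$.

First, on any two matrices, $f$ agrees with a program that uses one register. To see this, repeat the proof of Proposition 7 with $m=2$, taking $T$ to be the set of outcome pairs of such programs. By (1), $T$ is closed under matches in which either argument is constant. For a critical pair we can choose the constant witnesses $t^1=(x_2,x_2)$ and $t^2=(x_1,x_1)$. Any other witness at one coordinate is compared in Step 1 with the constant witness at the other. Every match used in the proof then has a constant argument, so the proof applies.

Next we use a sequential form of the majority argument of Baker and Pixley [1]. Let $x\vee y$ be the match that $y$ wins when $q_{xy}>q_{yx}$, and let $x\wedge y$ be the match that $y$ wins when $q_{xy}<q_{yx}$. As there are no ties, these are lattice operations on each pair of alternatives. Hence
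$$
\operatorname{maj}(r,a,t)=\big(a\wedge(t\vee r)\big)\vee(t\wedge r)
$$
returns the repeated value whenever two of its arguments agree.

List all the matrices as $Q_1,Q_2,\dots$, and suppose register $R$ agrees with $f$ on $Q_1,\dots,Q_{j-1}$. Load $f(Q_j)$ into a second register $R'$. For each $i<j$ in turn, take a one-register program $t$ that agrees with $f$ on $Q_i$ and $Q_j$, and set $R'\leftarrow\operatorname{maj}(R,R',t)$. This can be done by running $t$ twice in the third register.

The update makes $R'$ correct on $Q_i$. It keeps $R'$ correct on $Q_j$ and on $Q_1,\dots,Q_{i-1}$. After the last update, $R'$ is correct on $Q_1,\dots,Q_j$. Exchange the roles of $R$ and $R'$ and continue. ∎

## 5 Approximation by networks

### 5.1 Admissible rules

*Proof of Theorem 1.* A limit of networks, uniform on each $K_N$, is continuous and neutral and satisfies (2). It therefore defines an admissible rule.

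Conversely, let $\pi$ be admissible, and fix $N$ and $\varepsilon>0$. It suffices to find a network within $5\varepsilon$ of $\pi_{Q,w}$ on $K_N$.

*Sampling.* By uniform continuity on $K_{2N}$, there is $0<\delta\le1/(2N)$ with the following property. If $(Q,w)\in K_N$ and the weighted menu $(Q',w')$ is entrywise within $\delta$ of it, then $\pi_{Q',w'}$ is within $\varepsilon$ of $\pi_{Q,w}$.

Take $k\ge N/(\varepsilon\delta^2)$, and draw $\sigma_1,\dots,\sigma_k$ independently from $w$. By Chebyshev's inequality, with probability at least $1-\varepsilon$ their empirical distribution $\hat w$ is entrywise within $\delta$ of $w$. In that event every alternative occurs in the sample.

*Rounding.* A *grid* is a set $\Theta=\{\theta_1<\dots<\theta_h\}$ with $0<\theta_1\le\delta$, gaps at most $\delta$, and $\theta_h\ge N$. Round every rate of $Q$ up to the nearest grid point. The result $\hat Q$ is a rate matrix within $\delta$ of $Q$.

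Let $\Gamma$ consist of $(1,1)$ and all comparisons with both entries in $\Theta$. By Theorem 2, the restriction of $\pi$ to $\mathcal Q(\{1,\dots,k\},\Gamma)$ is represented by a random bracket $\beta$. This bracket does not depend on $(Q,w)$.

Define a matrix $\hat Q^\sigma$ on $\{1,\dots,k\}$. The pair $(i,j)$ receives the comparison of $(\sigma_i,\sigma_j)$ in $\hat Q$ if $\sigma_i\ne\sigma_j$, and receives $(1,1)$ otherwise. Run $\beta$ on the entrants $\sigma_1,\dots,\sigma_k$, applying its tests to rounded comparisons. By induction on the bracket, the winner is $\sigma_{\beta(\hat Q^\sigma)}$.

When every alternative occurs in the sample, $\hat Q^\sigma$ is the expansion of $\hat Q$ with proportions $\hat w$. Given such a sample, the winner has law $\pi_{\hat Q,\hat w}$. Its unconditional law is therefore within $2\varepsilon$ of $\pi_{Q,w}$.

*Threshold matches.* A test on rounded comparisons is a finite union of intersections of the conditions
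$$
q_{xy}>\theta,\qquad q_{yx}>\theta,\qquad q_{xy}\le\theta,\qquad q_{yx}\le\theta\qquad(\theta\in\Theta).
$$
The first two conditions define threshold matches. The last two do so after exchanging the contestants by (1). A match with an empty test can be replaced by its incumbent, and
$$
[x,y]_{\Phi\cap\Psi}=\big[x,[x,y]_\Phi\big]_\Psi,\qquad
[x,y]_{\Phi\cup\Psi}=\big[[x,y]_\Phi,y\big]_\Psi.
$$
So each grid yields a finite mixture of brackets of threshold matches, with thresholds in that grid, whose sampled winner has law within $2\varepsilon$ of $\pi_{Q,w}$ throughout $K_N$.

*Averaging over grids.* Choose $J\ge N^2/\varepsilon$ pairwise disjoint grids. Choose $\eta>0$ so that points of different grids are more than $2\eta$ apart. Replace every bracket by a network using Proposition 3(a), and average the resulting $J$ mixtures.

A given $Q$ has fewer than $N^2$ rates, and each rate is within $\eta$ of at most one grid. The guarantee of Proposition 3(a) thus applies for all but an $\varepsilon$ fraction of the grids. The average is within $4\varepsilon$ of $\pi_{Q,w}$ on $K_N$. Proposition 3(b) replaces it by a single network at a further cost of $\varepsilon$. ∎

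### 5.2 Arbitrary choice systems

Now fix a finite universe $U$. A *choice system* gives a distribution $p_S$ on each nonempty $S\subseteq U$, with no consistency required between menus. A network and a rate matrix $Q$ on $U$ define a choice system by restricting $Q$ to each menu.

**Theorem 3.** *Let $Q$ be any rate matrix on $U$ whose rates are all distinct. For every choice system $p$ on $U$ and every $\varepsilon>0$, there is a PCMC network whose choice distribution is within $\varepsilon$ of $p_S$ on every menu $S\subseteq U$.*

*Proof.* Choosing independently from each menu writes $p$ as a mixture of deterministic choice functions. By Proposition 3(b) it suffices to treat one such function, $g(S)\in S$.

Let $\Gamma$ consist of $(1,1)$ and the comparisons of $Q$. No comparison of $Q$ is a tie, and each identifies its ordered pair. For $k\ge2$, define a deterministic rule $f$ on $\mathcal Q(\{1,\dots,k\},\Gamma)$ by inspecting the root of the modular decomposition.

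- If the root is prime and its quotient is isomorphic to the restriction of $Q$ to some $S$, then $S$ and the isomorphism are unique. Return the least element of the child corresponding to $g(S)$.
- If the root is linear, its label is $c(x,y)$ for a unique pair $(x,y)$. Return the least element of the first child if $g(\{x,y\})=x$, and of the last child otherwise.
- In all other cases return $1$.

By Proposition 5, a $D$-modification leaves the output unchanged whenever that output lies outside $D$. So $f$ is contractible, and by Proposition 7 it is a bracket $\beta$.

Let $\sigma_1,\dots,\sigma_k$ be a sample from a menu $S$, with $|S|\ge2$, in which every alternative of $S$ occurs. Form $Q^\sigma$ as in Section 5.1. Each class $\{i:\sigma_i=x\}$ is a module. A module that meets two classes is the whole set, because any remaining index has different comparisons with members of those two classes. So the classes are the children of the root, and $\sigma_{\beta(Q^\sigma)}=g(S)$.

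For large $k$, the sampled winner of $\beta$ is therefore $g(S)$ with probability close to one on every menu. Each test of $\beta$ can be rewritten with threshold matches as in Section 5.1, placing the thresholds strictly between consecutive rates of $Q$. Proposition 3(a) completes the proof. ∎

No bounded number of slots suffices in Theorem 1. Choice systems on $n$ alternatives form a polytope of dimension $(n-2)2^{n-1}+1$. A network with $r$ slots has $3r^2$ coefficients, and $Q$ has $n(n-1)$ entries. The choice systems they generate form a semialgebraic set whose closure has dimension at most $3r^2+n(n-1)$. For fixed $r$ and large $n$ this closure is a proper subset of the polytope, whereas admissible rules generate a dense subset by Theorem 3 and Proposition 4.

## 6 Conclusion

Ragain and Ugander derived contractibility and uniform expansion from a Markov chain of pairwise comparisons. We have shown that the derivation can be reversed. Over any finite alphabet, contractibility holds exactly when choice can be described as a random knockout. Together with neutrality, continuity and uniform expansion, it holds exactly when choice is a limit of interacting PCMCs. A modeler who accepts these axioms loses no generality by working with networks.

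Our theorems concern expressiveness and give no guarantee of efficient inference. The networks we construct are large, and the dimension count shows that some growth is unavoidable. It would be useful to know which context effects can already be expressed with two or three slots.

Our networks also use the reverse rates $q_{yx}$, which allow a comparison to pass on the less preferred alternative. We do not know which additional axiom characterizes the networks in which every coefficient $b$ is zero. Nor do we know whether a bounded number of registers suffices in Proposition 8 when ties are present.
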